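# Limits of the Dominant Eigenvalue Method for Planar SLAM: Diverging Positions and a Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Qi proposed a two-block coordinate descent method for simultaneous localization and mapping (SLAM), built on dominant eigenpairs of dual quaternion Hermitian matrices, and asked for its convergence analysis. We prove limits on any such analysis. We consider planar measurements and initial poses, graphs with $n$ vertices and degrees at most $n/200$, and nondecreasing penalties $\rho^{(k)}$. If $\sum 1/\rho^{(k)}<\infty$, as in the original method, the final positions of a well-defined run are an invertible affine function of the initial ones. If the sum is infinite and the standard parts converge, the positions are governed by a weighted optimality certificate of the rotation problem. One negative eigenvalue makes them unbounded for almost all initial positions.

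We then construct graphs with two loops and noise $O(1/n)$ on which every schedule with infinite sum fails to converge, for all initial headings and almost all initial positions. For bounded degrees, the order $1/n$ is optimal. On the square grid with independent uniform rotation noise, the transition from local convergence under suitable penalties to this failure occurs at noise of order $1/\sqrt{\log n}$. On the same bad instances, every planar fixed point of a differentiable sufficient-descent method run in dual arithmetic is unstable.

## 1 Introduction

Unit dual quaternions describe rigid motions, so relative poses can be stored in a dual quaternion Hermitian matrix. Qi and Luo [15] proved that such a matrix has a unitary decomposition with dual number eigenvalues. Cui and Qi [7] showed that the power method converges linearly to a strict dominant eigenpair. They also wrote SLAM as a rank-one completion problem. Their two-block method for it alternates entrywise normalization with a dominant eigenpair computation. The third question at the end of [7] asks for a convergence analysis of this method.

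Chen and Zhang [5] later gave a variant that treats the dual part through the $F^*$-norm. Hadi, Bendory and Sharon [10] studied a one-step spectral estimator. Zhao, Zhu and So [17] proved error bounds for a dual quaternion generalized power method. They assume that the full measurement matrix is close to rank one, which excludes sparse graphs. We know of no convergence or divergence theorem for the dual parts in the method of [7].

In this paper, we study that method for planar SLAM on sparse graphs. Dual arithmetic differentiates an iteration, so the dual parts follow its linearization [9]. For a planar pose, the standard part lies in $\mathbb C$ and the dual part lies in $\mathbb C\mathbf j$. Hence the positions evolve like a small tilt of the rotations out of the plane. If tilting would lower the rotation cost, the positions grow, although the rotations stay planar.

The matrix that controls tilting is the certificate of the semidefinite relaxation of phase synchronization. For complete graphs, it was analyzed by Bandeira, Boumal and Singer [1] and by Zhong and Boumal [18]. Carlone et al. [4] used a related certificate for planar pose graphs. McRae and Boumal [14] gave a tightness condition for orthogonal synchronization on general graphs, which on a square grid requires noise $O(n^{-3/2})$. For independent uniform phase noise on the grid, we prove matching upper and lower bounds of order $1/\sqrt{\log n}$. Thus any fixed small noise level defeats the method on a large enough grid, with high probability.

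Section 2 describes the method and the certificate, and Section 3 computes one iteration. Section 4 gives criteria for convergence and divergence of the positions. Section 5 contains the bad instances and the two noise thresholds. Section 6 treats other descent methods, and Section 7 lists open questions.

## 2 Planar Dual Quaternions and the Two-Block Method

### 2.1 Planar dual quaternions

Let $\mathbb U$ be the set of unit quaternions, let $\mathbb C=\mathbb R+\mathbb R\mathbf i$, and let $\epsilon^2=0$. A dual quaternion is **planar** if it equals $a+b\mathbf j\epsilon$ with $a,b\in\mathbb C$. We have

$$(a+b\mathbf j\epsilon)(c+d\mathbf j\epsilon)=ac+(ad+b\bar c)\mathbf j\epsilon,\qquad (a+b\mathbf j\epsilon)^*=\bar a-b\mathbf j\epsilon,$$

and $|a+b\mathbf j\epsilon|=|a|$ if $a\ne0$.

We write the entries of a planar vector with nonzero standard parts as

$$\hat x_i=x_i(1+v_i\mathbf j\epsilon),\qquad x_i=r_ie^{\mathbf i\theta_i},\quad r_i>0,\quad v_i\in\mathbb C.$$

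The pose $\hat x_i^*/r_i$ rotates by $-2\theta_i$ and translates by $-2v_i\mathbf j$. We call $\theta_i$ the **heading** and $v_i$ the **position**. Then

$$\hat x_i\hat x_j^*=x_i\bar x_j+x_ix_j(v_i-v_j)\mathbf j\epsilon.\tag{1}$$

A common rigid motion does not change $\hat{\mathbf x}\hat{\mathbf x}^*$. We remove this freedom by requiring

$$\theta_1=0,\qquad v\in W:=\Big\{v\in\mathbb C^n:\sum_iv_i=0\Big\}.$$

By (1), the matrix $\hat{\mathbf x}\hat{\mathbf x}^*$ then determines $(x,v)$ continuously.

### 2.2 The two-block method

Let $G=(V,E)$ be a connected graph with $n$ vertices and maximum degree $\Delta$. Each edge carries a unit dual quaternion $\hat q_{ij}=\hat q_{ji}^*$, which measures $\hat x_i\hat x_j^*$. Sums over $E$ count each edge once. Put

$$h_k=\frac1{1+\rho^{(k)}},\qquad H_k=h_0+\dots+h_{k-1}.$$

**Algorithm 1** ([7, Algorithm 3]). Given $\hat{\mathbf X}_2^{(0)}$, repeat the following for $k=0,1,\dots$

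1. Put $\hat z_{ij}=h_{ij}\hat q_{ij}+(1-h_{ij})\hat x^{(k)}_{2,ij}$, where $h_{ij}=h_k$ on edges and $h_{ij}=0$ elsewhere.
2. Put $\hat{\mathbf X}_1^{(k+1)}=(\hat z_{ij}/|\hat z_{ij}|)$.
3. Put $\hat{\mathbf X}_2^{(k+1)}=\lambda\hat{\mathbf u}\hat{\mathbf u}^*$, where $(\lambda,\hat{\mathbf u})$ is the dominant eigenpair of $\hat{\mathbf X}_1^{(k+1)}$ and $\|\hat{\mathbf u}\|_2=1$.

Step 1 is the update of [7] for edges measured in both directions, with the $(j,i)$ entries conjugated as Hermitian symmetry requires. Listing each edge in only one direction replaces $\rho^{(k)}$ by $2\rho^{(k)}$. We use exact eigenpairs and omit the stopping test. A run **breaks down** if some $\hat z_{ij}$ has zero standard part.

**Assumption A.** We have $n\ge200\Delta$. The measurements $\hat q_{ij}=q_{ij}+t_{ij}\mathbf j\epsilon$ are planar. The initial matrix is $\hat{\mathbf x}^{(0)}(\hat{\mathbf x}^{(0)})^*$, where $\hat{\mathbf x}^{(0)}$ has planar unit entries. The sequence $\rho^{(k)}$ is positive, nondecreasing and fixed in advance.

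Note that $q_{ji}=\bar q_{ij}$ and $t_{ji}=-t_{ij}$. Also, $\sum h_k$ and $\sum1/\rho^{(k)}$ converge or diverge together.

### 2.3 The certificate matrix

The standard part of the least squares objective is, up to a constant factor,

$$f(\tilde w)=\sum_E|q_{ij}-\tilde w_i\tilde w_j^*|^2,\qquad \tilde w\in\mathbb U^n.$$

For headings $\theta$, define residuals $\phi_{ij}=-\phi_{ji}\in[-\pi,\pi]$ by

$$e^{\mathbf i\phi_{ij}}=e^{-\mathbf i\theta_i}q_{ij}e^{\mathbf i\theta_j}.$$

For an array $c$, define the matrix $\mathcal L[c]$ by $(\mathcal L[c]v)_i=\sum_jc_{ij}(v_i-v_j)$. Arrays given on edges are extended by zero.

Let $a_{ij}=a_{ji}>0$ be edge weights. The pair $(\theta,a)$ is **stationary** if $\sum_{j\sim i}a_{ij}\sin\phi_{ij}=0$ for all $i$. Its **certificate** $S=\mathcal L[a_{ij}e^{\mathbf i\phi_{ij}}]$ is then Hermitian, $S\mathbf 1=0$, and

$$v^*Sv=\sum_Ea_{ij}\Big[(|v_i|^2+|v_j|^2)\cos\phi_{ij}-2\operatorname{Re}(\bar v_ie^{\mathbf i\phi_{ij}}v_j)\Big].\tag{2}$$

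The pair is **admissible** if every edge satisfies

$$a_{ij}\ge0.94,\qquad a_{ij}\cos(\phi_{ij}/2)\le1.07.\tag{3}$$

The pair $(\theta,1)$ is always admissible. It is stationary exactly when $\theta$ is a critical point of $f(e^{\mathbf i\theta})$. The next lemma is a standard fact about rank relaxations [1, 11], written with quaternions.

**Lemma 2.1.** *Let $(\theta,1)$ be stationary and $u=e^{\mathbf i\theta}$. If $S\succeq0$, then $u$ minimizes $f$ over $\mathbb U^n$. If $v^*Sv<0$, then the Hessian of $f$ at $u$ is negative in the direction $(u_iv_i\mathbf j)_i$.*

*Proof.* Write $\tilde w_i=u_i(\alpha_i+\beta_i\mathbf j)$ with $\alpha_i,\beta_i\in\mathbb C$ and $|\alpha_i|^2+|\beta_i|^2=1$. Then

$$|q_{ij}-\tilde w_i\tilde w_j^*|^2=2-2\operatorname{Re}\big(\bar\alpha_ie^{\mathbf i\phi_{ij}}\alpha_j+\bar\beta_ie^{\mathbf i\phi_{ij}}\beta_j\big).$$

By (2), $f(\tilde w)-f(u)=\alpha^*S\alpha+\beta^*S\beta$. This gives the first claim. For the second, take $\beta=sv$ and $\alpha=\mathbf 1+O(s^2)$. The difference is then $s^2v^*Sv+O(s^4)$. ∎

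## 3 One Iteration on Planar Data

In this section we drop the index $k$ and mark the next iterate by $+$. Let $z_{ij}$ be the standard part of $\hat z_{ij}$, and put $g_i=\sum_{j\sim i}\sin\phi_{ij}$.

**Lemma 3.1.** *Under Assumption A, suppose that $\hat{\mathbf X}_2=\hat{\mathbf x}\hat{\mathbf x}^*$ with $\hat{\mathbf x}$ planar, that $0.97\le r_i\le1.03$, and that no $z_{ij}$ vanishes.*

*(i) The matrix $\hat{\mathbf X}_1^+$ has a simple strict dominant eigenvalue, and $\hat{\mathbf X}_2^+=\hat{\mathbf x}^+(\hat{\mathbf x}^+)^*$ with $\hat{\mathbf x}^+$ planar. The vector $x^+$ does not depend on $v$. Moreover, $0.97\le r_i^+\le1.03$, and $\delta_i:=\theta_i^+-\theta_i$ satisfies $|\delta_i|\le0.03$.*

*(ii) The positions satisfy*

$$Mv^+=Nv+hb,\tag{4}$$

*where $M=\mathcal L[m]$, $N=\mathcal L[\nu]$, and*

$$m_{ij}=\frac{\bar x_i^+z_{ij}x_j^+}{|z_{ij}|},\qquad \nu_{ij}=\frac{(1-h_{ij})\bar x_i^+\bar x_j^+x_ix_j}{|z_{ij}|},\qquad b_i=\sum_{j\sim i}\frac{\bar x_i^+\bar x_j^+t_{ij}}{|z_{ij}|}.$$

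*Both matrices map $W$ into $W$, and $b\in W$. On $W$, we have $\frac n2I\preceq M\preceq2nI$ and $\operatorname{Re}(y^*Ny)\ge\frac n2\|y\|^2$.*

*(iii) If $h\le1/4$, then $r_i^+=1+O(h)$ and*

$$\delta_i=\frac hn(g_i-g_1)+O\big(h^2+h\max_j|r_j-1|\big).\tag{5}$$

*Proof.* By (1), $\hat{\mathbf X}_1^+=X+T\mathbf j\epsilon$, where

$$X_{ij}=\frac{z_{ij}}{|z_{ij}|},\qquad T_{ij}=\frac{h_{ij}t_{ij}+(1-h_{ij})x_ix_j(v_i-v_j)}{|z_{ij}|}.$$

Let $U=\operatorname{diag}(e^{\mathbf i\theta_i})$. Then $U^*XU=\mathbf 1\mathbf 1^\top+P$, where $P$ is Hermitian and supported on the edges. Its largest absolute row sum is $pn$ for some $p\le2\Delta/n\le0.01$. Hence $X$ has one eigenvalue $\lambda\in[(1-p)n,n]$, and all the others lie in $[-pn,pn]$.

An eigenvector for $\lambda$ is $Uw$, where $w=(I-P/\lambda)^{-1}\mathbf 1$. The Neumann series gives

$$\|w-\mathbf 1\|_\infty\le\frac p{1-2p}\le0.0103.$$

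Let $x^+$ be the multiple of $Uw$ with $\|x^+\|^2=\lambda$ and $x_1^+>0$. Then $r_i^+=\sqrt\lambda\,|w_i|/\|w\|$ and $\delta_i=\arg w_i-\arg w_1$. These obey the bounds in (i).

With $D=\operatorname{diag}(x^+)$, we have $M=D^*(\lambda I-X)D$. The matrix $\lambda I-X$ annihilates $x^+$, and its other eigenvalues lie in $[0.98n,1.01n]$. This gives the claims on $M$.

The array $\nu$ is symmetric and $t$ is antisymmetric. So $N$ maps into $W$, $b\in W$, and

$$y^*Ny=\sum_{i<j}\nu_{ij}|y_i-y_j|^2.$$

All $\nu_{ij}$ have argument at most $0.06$ in modulus. Off the edges, $|\nu_{ij}|=r_i^+r_j^+$. Thus $\operatorname{Re}(y^*Ny)\ge0.9(n-2\Delta)\|y\|^2$ on $W$.

Now put $\hat x_i^+=x_i^+(1+v_i^+\mathbf j\epsilon)$. The dual part of the equation $\hat{\mathbf X}_1^+\hat{\mathbf x}^+=\hat{\mathbf x}^+\lambda$ is

$$\sum_j\big(X_{ij}x_j^+v_j^++T_{ij}\bar x_j^+\big)=\lambda x_i^+v_i^+.$$

Multiplication by $\bar x_i^+$ turns this into (4), which has a unique solution $v^+\in W$. Therefore $(\lambda,\hat{\mathbf x}^+)$ is an eigenpair, and $(\hat{\mathbf x}^+)^*\hat{\mathbf x}^+=\lambda$. Since $\lambda$ is a simple strict dominant eigenvalue of $X$, the unitary decomposition [15] shows that Step 3 returns $\hat{\mathbf x}^+(\hat{\mathbf x}^+)^*$. This proves (i) and (ii).

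On an edge, $1+P_{ij}$ is the phase of $he^{\mathbf i\phi_{ij}}+(1-h)r_ir_j$. For $h\le1/4$, it follows that

$$P_{ij}=\mathbf ih\sin\phi_{ij}+O\big(h^2+h\max_l|r_l-1|\big).$$

Then $p=O(h)$ and $w=\mathbf 1+P\mathbf 1/n+O(h^2)$, which gives (iii). ∎

Substituting $z_{ij}=h_{ij}q_{ij}+(1-h_{ij})x_i\bar x_j$ into $m_{ij}$, we obtain

$$m_{ij}-\nu_{ij}=h_{ij}\frac{\bar x_i^+q_{ij}x_j^+}{|z_{ij}|}+\nu_{ij}\big(e^{2\mathbf i\delta_j}-1\big).\tag{6}$$

**Remark.** By induction, Lemma 3.1 applies at every step. Breakdown does not depend on the positions. It requires $\rho^{(k)}r_ir_j=1$, and hence $\rho^{(k)}\in[0.94,1.07]$. The eigenvalue ratio in Step 3 is at most $1/99$, so the failures below are not caused by a small eigenvalue gap.

## 4 Convergence and Divergence of the Positions

### 4.1 The role of the penalty and of the certificate

Fix the measurements, the penalties and the initial headings. We say that the positions **explode** if there is $\kappa>0$ such that

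$$\limsup_{k\to\infty}e^{-\kappa H_k}\|v^{(k)}\|=\infty$$

for every $v^{(0)}$ outside a proper affine subspace of $W$. By (1), the dual part of $\hat{\mathbf X}_2^{(k)}$ is then unbounded.

**Theorem 4.1.** *Suppose that Assumption A holds and the run does not break down.*

*(i) If $\sum h_k<\infty$, then $x^{(k)}$ and $v^{(k)}$ converge, and $v^{(0)}\mapsto\lim v^{(k)}$ is an affine bijection of $W$.*

*(ii) Suppose that $\sum h_k=\infty$ and $x^{(k)}\to x$. Let $h=\lim h_k$ and $z_{ij}=\lim z_{ij}^{(k)}$. If some $z_{ij}=0$, the positions explode. Otherwise, the weights $a_{ij}=r_ir_j/|z_{ij}|$ make $(\theta,a)$ admissible and stationary, with $a\equiv1$ when $h=0$. For its certificate $S$, the following hold.*

- *(a) If $S$ has a negative eigenvalue, the positions explode.*
- *(b) If $S$ is positive definite on $W$, the positions converge to a limit independent of $v^{(0)}$.*

*Proof.* On $W$, equation (4) reads

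$$v^{(k+1)}=A_kv^{(k)}+h_kM_k^{-1}b_k,\qquad A_k=M_k^{-1}N_k.$$

The coefficients do not depend on $v^{(0)}$, and each $A_k$ is invertible. With $B_k=A_{k-1}\cdots A_0$, we get

$$v^{(k)}=B_k\Big(v^{(0)}+\sum_{l<k}h_lB_{l+1}^{-1}M_l^{-1}b_l\Big).\tag{7}$$

(i) Lemma 3.1(iii) gives $r_i^{(k)}\to1$ and $\delta^{(k)}=O(h_k)$, so $x^{(k)}$ converges. Also $|z_{ij}^{(k)}|\to1$. Hence $b_k$ is bounded, and (6) gives $A_k=I+O(h_k)$. Therefore $B_k$ converges to an invertible matrix, and the claim follows from (7).

(ii) The vectors $v^{(0)}$ with $v^{(k)}=O(e^{\kappa H_k})$ form an affine subspace, possibly empty. If it is all of $W$, then $\|B_k\|=O(e^{\kappa H_k})$. To prove explosion, it therefore suffices to show that $\|B_k\|\ge ce^{2\kappa H_k}$ for some $c,\kappa>0$ and all large $k$.

Suppose first that some $z_{ij}=0$. Then $|\nu_{ij}^{(k)}|\to\infty$, so $\|N_k\|\to\infty$. All singular values of $N_k$ on $W$ are at least $n/2$, and $\|M_k\|\le2n$. Hence $|\det A_k|\to\infty$, and $\|B_k\|$ grows faster than any exponential in $k$. Since $H_k\le k$, the positions explode.

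Now suppose that no $z_{ij}$ vanishes. We have

$$a_{ij}^{-1}=\Big|\frac h{r_ir_j}e^{\mathbf i\phi_{ij}}+1-h\Big|,\qquad 0.94\le r_ir_j\le1.07.$$

For $\alpha,\beta\ge0$, the number $|\alpha e^{\mathbf i\phi}+\beta|$ lies between $(\alpha+\beta)\cos(\phi/2)$ and $\alpha+\beta$. This proves (3).

We claim that $\delta^{(k)}=o(h_k)$. This is clear if $h>0$. If $h=0$, then $r_i=1$ and $a\equiv1$. With $g$ evaluated at the limit, (5) gives

$$\delta_i^{(k)}=\frac{h_k}n\big(g_i-g_1+o(1)\big).$$

The series $\sum_k\delta_i^{(k)}$ converges, because $x^{(k)}$ converges and $|\delta_i^{(k)}|\le0.03$. Since $\sum h_k=\infty$, all $g_i$ equal $g_1$. This proves the claim. As $\sum_i g_i=0$, it also proves stationarity when $h=0$.

Let $M,N,b$ denote the limits of $M_k,N_k,b_k$. By (6) and the claim,

$$(M_k-N_k)/h_k\to\mathcal L[a_{ij}e^{\mathbf i\phi_{ij}}]=S.$$

The matrix $N$ is real symmetric, and positive definite on $W$. If $h>0$, then $hS=M-N$ has a real diagonal, which is stationarity.

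Equip $W$ with the inner product defined by $M$. Then $K=M^{-1}S$ is self-adjoint and has the same inertia as $S$ on $W$. We have

$$A_k=I-h_k(K+E_k),\qquad E_k\to0.$$

Since $I-hK=M^{-1}N$ is positive definite, so is $I-h_kK$ for large $k$.

(a) Let $\Pi$ be the spectral projection of $K$ for its negative eigenvalues, and let $\mu$ be their smallest modulus. Choose $k_0$ so that $\|E_k\|\le\mu/4$ and $I-h_kK\succeq0$ for $k\ge k_0$. If $k\ge k_0$ and $\|\Pi y\|\ge\|(I-\Pi)y\|$, then $\|E_ky\|\le\frac\mu2\|\Pi y\|$. Consequently,

$$\|\Pi A_ky\|\ge\Big(1+\frac{\mu h_k}2\Big)\|\Pi y\|\ge\|(I-\Pi)A_ky\|.$$

This estimate can be iterated. As $B_{k_0}$ is invertible and $1+\mu h_k/2\ge(1+\mu/2)^{h_k}$, we obtain $\|B_k\|\ge c(1+\mu/2)^{H_k}$.

(b) Let $e_k=\|v^{(k)}-S^{-1}b\|$, with the inverse taken on $W$. For some $c>0$ and all large $k$,

$$e_{k+1}\le(1-ch_k)e_k+o(h_k).$$

Since $\sum h_k=\infty$, this forces $e_k\to0$. ∎

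**Corollary 4.2.** *Under Assumption A, let $\rho^{(k)}\to\infty$ and $\sum h_k=\infty$. Fix the initial headings. If $\hat{\mathbf X}_2^{(k)}$ converges for a set of initial positions of positive measure, then $\lim x^{(k)}$ is a global minimizer of $f$ over $\mathbb U^n$.*

*Proof.* Theorem 4.1(ii) gives $a\equiv1$ and $S\succeq0$. Apply Lemma 2.1. ∎

**Remark.** The geometric penalties of [7] fall under case (i). Every configuration of positions is then the limit for exactly one $v^{(0)}$. For example, take exact data with true positions $v^\circ$, and start from the true headings. Then (4) becomes

$$v^{(k+1)}-v^\circ=\Big(I-\frac{h_k}nL_G\Big)(v^{(k)}-v^\circ),$$

where $L_G$ is the graph Laplacian. For the choice $\rho^{(k)}=0.01\cdot1.1^k$ in [7], comparison with an integral gives $48<\sum h_k<50$. Since $\|L_G\|\le2\Delta$, the final error is at least $1-100\Delta/n$ times the initial error.

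### 4.2 Convergence of the standard parts

We next give two situations in which $x^{(k)}$ converges, as Theorem 4.1(ii) requires. The first proof follows the usual Łojasiewicz argument [2].

**Proposition 4.3.** *Suppose that Assumption A holds.*

*(i) If $\rho^{(k)}$ is eventually constant and the run does not break down, then $x^{(k)}$ converges.*

*(ii) Let $(\theta^\star,1)$ be stationary, with $\mathcal L[\cos\phi^\star_{ij}]$ positive definite on $W$. Let $\rho^{(k)}\to\infty$ and $\sum h_k=\infty$. If $\rho^{(0)}$ is large enough and $\theta^{(0)}$ is close enough to $\theta^\star$, then the run does not break down and $x^{(k)}\to e^{\mathbf i\theta^\star}$.*

*Proof.* (i) Let $X_k$ and $Y_k$ be the standard parts of the two blocks. For large $k$, they alternately minimize

$$F(X,Y)=2\sum_E|X_{ij}-q_{ij}|^2+\rho\|X-Y\|_F^2.$$

Here $X$ ranges over the complex Hermitian matrices with unimodular entries and unit diagonal, and $Y$ over the positive semidefinite matrices of rank one. Both sets are analytic manifolds, and the iterates stay in compact subsets. Put $F_k=F(X_k,Y_k)$ and $d_k=\|Y_{k+1}-Y_k\|_F$.

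The matrix $R=X_{k+1}-Y_{k+1}$ satisfies $Rx^{(k+1)}=0$ and $\|R\|_2\le n/100$. Let $y$ be the component of $x^{(k)}$ orthogonal to $x^{(k+1)}$. Then $d_k^2\ge\|y\|^2\|x^{(k)}\|^2\ge0.94n\|y\|^2$, and

$$\|X_{k+1}-Y_k\|_F^2-\|R\|_F^2=d_k^2-2y^*Ry\ge d_k^2/2.$$

Thus $F_k-F_{k+1}\ge\rho d_k^2/2$. By optimality of the two blocks, the Riemannian gradient of $F$ at $(X_k,Y_k)$ has norm at most $2\rho d_{k-1}$.

The Łojasiewicz inequality bounds $(F-F_\infty)^\gamma$, where positive, by a constant times the gradient norm, for some $\gamma\in(0,1)$. It holds uniformly near the compact set of cluster points [2]. Hence $(F_k-F_\infty)^\gamma\le Cd_{k-1}$ for large $k$. With $D_k=(F_k-F_\infty)^{1-\gamma}$, concavity gives $d_k^2\le C'd_{k-1}(D_k-D_{k+1})$. Therefore

$$2d_k\le d_{k-1}+C'(D_k-D_{k+1}).$$

Summing yields $\sum d_k<\infty$.

(ii) If $h_0\le1/4$, no $z_{ij}$ vanishes. Let $e_k$ be the norm of the projection of $\theta^{(k)}-\theta^\star$ onto $W$. Near $\theta^\star$,

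$$g(\theta^{(k)})=-\mathcal L[\cos\phi^\star_{ij}](\theta^{(k)}-\theta^\star)+O(e_k^2).$$

By Lemma 3.1(iii), there are $c,C,e_\star>0$ such that $e_k\le e_\star$ implies

$$e_{k+1}\le(1-ch_k)e_k+Ch_kh_{k-1},\qquad h_{-1}:=h_0.$$

If $e_0\le e_\star$ and $Ch_0\le ce_\star$, then $e_k\le e_\star$ for all $k$. Since $h_k\to0$ and $\sum h_k=\infty$, we get $e_k\to0$ and $r_i^{(k)}\to1$. ∎

### 4.3 A circle with exact data

The growth is already visible on the five-point circle, a graph used in [7]. The example is a twisted state in the sense of [16].

Let $G$ be the circle with $n\ge5$ vertices. Put $\phi=2\pi/n$ and $y_l=e^{-\mathbf il\phi}$. Take the true poses $\hat q_l=e^{\mathbf il\phi}+\mathbf j\epsilon$, whose positions have modulus one. The exact measurements $\hat q_l^*\hat q_{l+1}$ have

$$q_{l,l+1}=e^{\mathbf i\phi},\qquad t_{l,l+1}=y_l-y_{l+1}.$$

Start with every pose equal to the identity.

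Suppose that $x=r\mathbf 1$ with $0<r\le1$. Then $z_{l,l+1}=|z|e^{\mathbf i\psi}$ with $|z|\le1$ and $0<\psi<\phi$. The matrix $X$ is circulant. Its eigenvalue on $\mathbf 1$ is $n-2+2\cos\psi>3$, and the others have modulus at most $2\psi<3$. Hence $x^+=r^+\mathbf 1$ with $r^+\le1$, and the derivation of (4) remains valid without the condition $n\ge200\Delta$.

The eigenvalue of $X$ on $y$ is $2\cos(\phi-\psi)-2\cos\phi>0$. So $My=\mu y$ with $0<\mu\le n(r^+)^2$. By (6),

$$(N-M)y=hb=\frac{h(r^+)^2}{|z|}(2-2\cos\phi)\,y.$$

Thus $M(v^++y)=N(v+y)$. It follows that

$$v^{(k)}=(G_k-1)y,\qquad G_0=1,\qquad G_{k+1}\ge\Big(1+h_k\frac{2-2\cos\phi}n\Big)G_k.$$

For $n=5$ and $\rho^{(k)}=0.01\cdot1.1^k$, we obtain $\lim G_k\ge1.276^{48}>1.1\times10^5$. The computed map is eventually more than $10^5$ times as large as the true one.

## 5 Pose Graphs on Which the Method Fails

### 5.1 Obstructed and certified data

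On the circle, better initial headings remove the growth. We now look for data on which no planar initial headings help.

We call planar data **obstructed** if the certificate of every admissible stationary pair has a negative eigenvalue. We call them **certified** if some stationary pair $(\theta^\star,1)$ has a certificate that is positive definite on $W$. Both properties depend only on the $q_{ij}$.

**Theorem 5.1.** *Suppose that Assumption A holds and $\sum h_k=\infty$.*

*(i) Let the data be obstructed. For every choice of initial headings, the run breaks down, or $x^{(k)}$ does not converge, or the positions explode. Hence the method fails to converge for almost all initial positions. For eventually constant penalties, the second alternative does not occur.*

*(ii) Let the data be certified. Suppose that $\rho^{(k)}\to\infty$, that $\rho^{(0)}$ is large enough, and that $\theta^{(0)}$ is close enough to $\theta^\star$. Then $x^{(k)}$ converges to a global minimizer of $f$, and the positions converge to a limit independent of $v^{(0)}$.*

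*Proof.* Part (i) follows from Theorem 4.1(ii) and Proposition 4.3(i). For (ii), note that $v^*Sv=v^\top\mathcal L[\cos\phi_{ij}^\star]v$ for real $v$. So Proposition 4.3(ii) applies. Theorem 4.1(ii)(b) and Lemma 2.1 give the rest. ∎

We describe the noise by

$$q_{ij}=e^{\mathbf i(\theta_i^\circ-\theta_j^\circ+\xi_{ij})},\qquad \xi_{ji}=-\xi_{ij},$$

where $\theta^\circ$ are the true headings. The error in the measured rotation angle is $2|\xi_{ij}|$, and the $t_{ij}$ are arbitrary. Around any cycle, the sums of $\phi$ and of $\xi$ agree modulo $2\pi$.

To prove obstruction, we use the test vectors $v_i=\eta_ie^{\mathbf i(\omega_i-\theta_i+\theta_i^\circ)}$ with real $\eta$ and $\omega$. Put $\xi'_{ij}=\xi_{ij}+\omega_j-\omega_i$. Then (2) becomes

$$v^*Sv=\sum_Ea_{ij}\big[(\eta_i^2+\eta_j^2)\cos\phi_{ij}-2\eta_i\eta_j\cos\xi'_{ij}\big].\tag{8}$$

To prove certification, we use the next lemma. A **circulation** is a real antisymmetric edge array $J$ with $\sum_{j\sim i}J_{ij}=0$ for all $i$. Write $\mathcal E(v)=\sum_E|v_i-v_j|^2$.

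**Lemma 5.2.** *There is an odd map $\xi\mapsto J$ into the circulations, $1$-Lipschitz in the Euclidean norm, such that the data are certified whenever*

$$\|J\|_\infty\le\tfrac12\quad\text{and}\quad\Big|\sum_EJ_{ij}\operatorname{Im}(\bar v_iv_j)\Big|\le\tfrac15\,\mathcal E(v)\ \text{ for all }v\in\mathbb C^n.\tag{9}$$

*Proof.* Let $\chi(s)=\sin s$ for $|s|\le\pi/3$, continued linearly with slope $1/2$. Then $\chi$ is odd and $1/2\le\chi'\le1$. Let $\Psi'=\chi$.

Among the arrays $\phi_{ij}=\xi_{ij}+\vartheta_j-\vartheta_i$ with $\vartheta\in\mathbb R^n$, exactly one minimizes $\sum_E\Psi(\phi_{ij})$. Put $J=\chi(\phi)$. This is a circulation by optimality, and it is odd in $\xi$ by uniqueness. Circulations are orthogonal to the arrays $\vartheta_j-\vartheta_i$. So two inputs $\xi^1,\xi^2$ satisfy

$$\|J^1-J^2\|^2\le\langle J^1-J^2,\phi^1-\phi^2\rangle=\langle J^1-J^2,\xi^1-\xi^2\rangle.$$

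This is the Lipschitz bound.

Under (9), we have $J=\sin\phi$ and $\cos\phi\ge1/2$. Hence $(\theta^\circ+\vartheta,1)$ is stationary, and (2) gives

$$v^*Sv=\sum_E\cos\phi_{ij}\,|v_i-v_j|^2+2\sum_EJ_{ij}\operatorname{Im}(\bar v_iv_j)\ge\tfrac1{10}\mathcal E(v).\qquad∎$$

### 5.2 A graph with two loops

**Theorem 5.3.** *(i) Let $G$ consist of three internally disjoint paths of $m\ge201$ edges, oriented from a common first vertex to a common last vertex. Label them $p=-1,0,1$. Suppose that every edge of path $p$ satisfies*

$$\Big|\xi_{ij}-\frac{2\pi p}{3m}\Big|\le\frac1{200m}.$$

*Then the data are obstructed. Here $n=3m-1\ge200\Delta$ and $\|\xi\|_\infty\le7/n$.*

*(ii) On every connected graph, data with $\|\xi\|_\infty\le1/(4n\sqrt\Delta)$ are certified.*

*Proof.* (i) Suppose that an admissible stationary pair has $S\succeq0$. Number the vertices of each path by $s=0,\dots,m$. We apply (8) twice, with

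$$(\eta,\omega)=\Big(\cos\frac{\pi s}{2m},\,-\frac{2\pi ps}{3m}\Big)\quad\text{and}\quad(\eta,\omega)=\Big(\sin\frac{\pi s}{2m},\,\frac{2\pi p(m-s)}{3m}\Big).$$

In each case, $\eta$ vanishes at the one vertex where $\omega$ is ambiguous. Both choices give the same $\xi'$, with $|\xi'|\le1/(200m)$. Adding the two inequalities, we get

$$\sum_Ea_{ij}\Big(\cos\phi_{ij}-\cos\frac\pi{2m}\cos\xi'_{ij}\Big)\ge0.$$

Since $1-\cos\frac\pi{2m}\cos\xi'_{ij}\le1.234/m^2$, it follows that

$$\sum_Ea_{ij}\big(1-\cos\phi_{ij}-1.234/m^2\big)\le0.$$

By (3), a weight can exceed $1.08$ only in a positive term. We may therefore replace $a_{ij}$ by $\min(a_{ij},1.08)$. This yields

$$\sum_E(1-\cos\phi_{ij})\le\frac{1.08}{0.94}\cdot\frac{3\cdot1.234}m\le\frac{4.26}m.$$

In particular, every $|\phi_{ij}|\le0.21$, so $1-\cos\phi_{ij}\ge0.498\,\phi_{ij}^2$. Thus $\sum_E\phi_{ij}^2\le8.56/m$.

Let $\Theta_p$ be the sum of $\phi$ along path $p$. Any two paths form a cycle, so any two of the $\Theta_p$ differ by at least $2\pi/3-0.01>2.084$. The largest and the smallest differ by at least twice this amount. Hence

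$$\sum_E\phi_{ij}^2\ge\frac1m\sum_p\Theta_p^2\ge\frac{2\cdot2.084^2}m>\frac{8.68}m,$$

a contradiction.

(ii) Lemma 5.2 gives $\|J\|\le\|\xi\|\le1/(4\sqrt{2n})$. As $J$ is a circulation, the sum in (9) is unchanged when a constant is added to $v$. Take $v_1=0$. Then $|v_i|^2\le n\mathcal E(v)$ for all $i$. Using $\operatorname{Im}(\bar v_iv_j)=\operatorname{Im}(\bar v_i(v_j-v_i))$, we bound the sum by $\sqrt n\,\|J\|\,\mathcal E(v)\le\mathcal E(v)/5$. ∎

For $m=201$, the example has 602 poses, and every measured rotation is correct to within $1.2^\circ$.

### 5.3 The square grid with random noise

On the grid, a single bad patch obstructs the whole data set. Let $B(c,s)$ be the box of lattice points within $\ell_\infty$-distance $s$ of $c$, together with its edges.

**Lemma 5.4.** *There is an absolute constant $\ell_0$ with the following property. Let $\ell\ge\ell_0$ be an integer and $R=256\ell$. Suppose that, after a shift of coordinates, a square grid contains $B(0,2R)$. Let $\xi^0$ vanish on horizontal edges and equal $i_1/\ell^2$ on the edge from $(i_1,i_2)$ to $(i_1,i_2+1)$. If $|\xi-\xi^0|\le1/\ell$ on $B(0,2R)$, then the data are obstructed.*

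*Proof.* Suppose that an admissible stationary pair has $S\succeq0$. Let $\eta\ge0$, with $|\xi'_{ij}|\le\pi/2$ wherever $\eta_i\eta_j\ne0$. By (3), a weight above $1.88$ forces $\cos\phi_{ij}<0$, and then its term in (8) is nonpositive. We may thus cap the weights at $1.88=2\cdot0.94$. Rearranging (8) gives

$$\sum_E(1-\cos\phi_{ij})(\eta_i^2+\eta_j^2)\le2\sum_E\big[(\eta_i-\eta_j)^2+\eta_i\eta_j(\xi'_{ij})^2\big].\tag{10}$$

We also have $|\xi|\le513/\ell$ on $B(0,2R)$.

*Step 1: each residual is small.* Fix an integer $m$ with $\Lambda:=\sum_{s=1}^m1/s\ge64$. For $c\in B(0,R)$, take $\omega=0$ and

$$\eta_i=\frac1\Lambda\sum_{\|i-c\|_\infty<s\le m}\frac1s.$$

At most $8s$ edges join distance $s-1$ to distance $s$. Hence $\sum_E(\eta_i-\eta_j)^2\le8/\Lambda\le1/8$. For large $\ell_0$, inequality (10) shows that every edge at $c$ has

$$1-\cos\phi_{ij}\le\tfrac14+O(m^2/\ell^2)\le0.4.$$

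So $|\phi|\le1$ on $B(0,R)$. Around each unit cell of this box, the sums of $\phi$ and $\xi$ differ by at most $4+2052/\ell<2\pi$. They are therefore equal.

*Step 2: a lower bound.* Let $R/2<s\le R$. The boundary of $B(0,s)$ has $8s$ edges and encloses $4s^2$ cells. By Step 1, the counterclockwise sum of $\phi$ along it equals that of $\xi$, which is at least

$$4s^2/\ell^2-8s/\ell\ge2s^2/\ell^2.$$

By the Cauchy–Schwarz inequality, the sum of $\phi^2$ along this boundary is at least $s^3/(2\ell^4)$. Summing over $s$, we get

$$\sum_{B(0,R)}\phi_{ij}^2\ge\frac{R^4}{32\ell^4}=2048\cdot256^2.$$

*Step 3: an upper bound.* Cover $B(0,R)$ by $256^2$ boxes $B(c,\ell)\subset B(0,R)$. For each of them, take

$$\eta_i=\min\{1,\max\{0,2-\|i-c\|_\infty/\ell\}\},\qquad \omega_i=-c_1i_2/\ell^2.$$

The box $B(c,2\ell)$ has at most $50\ell^2$ edges. On them, $|\eta_i-\eta_j|\le1/\ell$ and $|\xi'|\le3/\ell$. So the right side of (10) is at most $1000$. Its left side is at least $\frac12\sum_{B(c,\ell)}\phi_{ij}^2$. Hence $\sum_{B(0,R)}\phi_{ij}^2\le2000\cdot256^2$, which contradicts Step 2. ∎

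For the matching bound, we use the Jacobian estimate of Coifman, Lions, Meyer and Semmes [6], combined with Hardy space duality [8]. For bounded $\psi$ and real $\alpha,\beta$ in the Sobolev space $H^1(\mathbb R^2)$, it states that

$$\Big|\int\psi\det(\nabla\alpha,\nabla\beta)\Big|\le C\|\psi\|_{\rm BMO}\|\nabla\alpha\|_{L^2}\|\nabla\beta\|_{L^2}.\tag{11}$$

Here $\|\psi\|_{\rm BMO}$ is the supremum, over axis-parallel squares $Q$, of

$$\operatorname{osc}(Q)=\Big(\frac1{|Q|}\int_Q|\psi-\psi_Q|^2\Big)^{1/2},$$

and $\psi_Q$ is the mean of $\psi$ on $Q$. The use of a BMO stream function to bound a first-order form is known from Maz'ya and Verbitsky [13].

We also use two facts from [3]. A $\tau$-Lipschitz function of a standard Gaussian vector has variance at most $\tau^2$. It exceeds its mean by $\tau s$ with probability at most $e^{-s^2/2}$.

**Theorem 5.5.** *Let $G$ be the $L\times L$ grid, let $n=L^2$, and let the $\xi_{ij}$ be independent over the edges and uniform on $[-\sigma,\sigma]$. There are absolute constants $0<c_0<C_0$ such that, with probability tending to one as $n\to\infty$,*

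*(i) the data are obstructed if $C_0/\sqrt{\log n}\le\sigma\le1$;*

*(ii) the data are certified if $\sigma\le c_0/\sqrt{\log n}$.*

*Proof.* (i) Put $C_1=\max(\ell_0,513)$ and $\ell=\lceil C_1/\sigma\rceil$. In a given box of radius $512\ell$, each interval $[\xi^0-1/\ell,\xi^0+1/\ell]$ lies inside $[-\sigma,\sigma]$. So each edge meets the condition of Lemma 5.4 with probability $1/(\ell\sigma)\ge1/(2C_1)$.

The box has $O(\sigma^{-2})$ edges. Thus the whole box meets the condition with probability at least $e^{-C_2/\sigma^2}$. This is at least $n^{-1/2}$ if $C_0^2\ge2C_2$. The grid contains $\Omega(n/\log n)$ disjoint such boxes. By independence, one of them meets the condition with probability tending to one.

(ii) We verify (9). Below, $C$ denotes absolute constants. Extend $J$ by zero to $\mathbb Z^2$. Since $J$ is a circulation, there is a function $\psi$, constant on unit cells and zero outside the grid, such that

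$$J_{ij}=\psi(\text{cell to the left of }i\to j)-\psi(\text{cell to the right of }i\to j).$$

Interpolate $v=\alpha+\mathbf i\beta$ bilinearly on the cells. Along an edge, $\int(\alpha\,d\beta-\beta\,d\alpha)=\operatorname{Im}(\bar v_iv_j)$. Green's formula therefore gives

$$\sum_EJ_{ij}\operatorname{Im}(\bar v_iv_j)=2\int\psi\det(\nabla\alpha,\nabla\beta).$$

After its mean is subtracted, the interpolant extends from the square to $H^1(\mathbb R^2)$ with Dirichlet integral at most $C\mathcal E(v)$. By scaling, this constant does not depend on $L$. By (11), it suffices to show that $\|J\|_\infty+\|\psi\|_{\rm BMO}$ is below a small absolute constant.

Let $\mathcal Q$ be the family of lattice squares of side at most $2L$ that contain a cell of the grid. Then $|\mathcal Q|\le18L^3$. We claim that

$$\|J\|_\infty+\|\psi\|_{\rm BMO}\le C\max_{Q\in\mathcal Q}\operatorname{osc}(Q).\tag{12}$$

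Indeed, the lattice squares of side two control the jumps of $\psi$. So they control $\|J\|_\infty$ and all squares of side at most one. Any larger square lies in a lattice square with at most three times its side.

It remains to treat lattice squares $Q$ of side greater than $2L$. Take $Q_0\in\mathcal Q$ of side $2L$ containing the grid. Since $\psi$ vanishes on at least half of $Q_0$, we have $\psi_{Q_0}^2\le2\operatorname{osc}(Q_0)^2$. Hence

$$\operatorname{osc}(Q)^2\le\frac1{|Q_0|}\int\psi^2\le3\operatorname{osc}(Q_0)^2.$$

This proves (12).

Write each $\xi_{ij}$ as $\sigma(2\mathcal N(\zeta_{ij})-1)$, where $\zeta$ is a standard Gaussian vector and $\mathcal N$ is the normal distribution function. By Lemma 5.2, $J$ is an odd, $\sigma$-Lipschitz function of $\zeta$.

The effective resistance in $\mathbb Z^2$ between points at distance at most $4L$ is $O(\log L)$ [12]. So any two cells $c,c'$ of a square $Q\in\mathcal Q$ satisfy

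$$|\psi(c)-\psi(c')|\le C\sqrt{\log L}\,\|J\|.$$

This difference is linear in $J$. As a function of $\zeta$, it is therefore odd and $C\sigma\sqrt{\log L}$-Lipschitz. Its second moment is at most $C\sigma^2\log L$. Averaging over $c$ and $c'$ gives

$$\mathbb E\operatorname{osc}(Q)\le C\sigma\sqrt{\log L}.$$

The discrete Poincaré inequality on a square gives $\operatorname{osc}(Q)\le C\|J\|$, whatever the size of $Q$. As $\operatorname{osc}(Q)$ is a seminorm of $J$, it is a $C\sigma$-Lipschitz function of $\zeta$. Apply Gaussian concentration with $s=4\sqrt{\log L}$ and take a union bound. With probability at least $1-18L^{-5}$,

$$\max_{Q\in\mathcal Q}\operatorname{osc}(Q)\le C\sigma\sqrt{\log L}.$$

For small $c_0$, condition (9) follows. ∎

## 6 Other Descent Methods in Dual Arithmetic

The obstruction also affects other methods. Let $\tilde w\mapsto\Phi(\tilde w;q)$ be a differentiable iteration on $\mathbb U^n$ for the rotation problem. Running it in dual arithmetic means applying

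$$\tilde w+\tilde y\epsilon\ \mapsto\ \Phi(\tilde w;q)+\big(D_w\Phi[\tilde y]+D_q\Phi[t\mathbf j]\big)\epsilon.\tag{13}$$

This is the result of evaluating sums, products, conjugates and normalizations over the dual quaternions.

**Theorem 6.1.** *Let the data be obstructed, and let $u\in\mathbb C^n\cap\mathbb U^n$ be a fixed point of $\Phi(\cdot\,;q)$. Suppose that, for some $c>0$ and all $\tilde w$ near $u$,*

$$f(\Phi(\tilde w;q))\le f(\tilde w)-c\|\operatorname{grad}f(\tilde w)\|^2.\tag{14}$$

*Start (13) from $\hat x_i^{(0)}=u_i(1+v_i\mathbf j\epsilon)$. Then there is $\gamma>1$ such that, for all $v$ outside a proper real affine subspace of $W$, the dual part of $\hat{\mathbf x}^{(k)}(\hat{\mathbf x}^{(k)})^*$ is not $O(\gamma^k)$.*

*Proof.* By (14), $u$ is a critical point. Let $H$ be the Hessian of $f$ at $u$, and let $A=D_w\Phi(u;q)$. Expanding (14) to second order gives

$$\langle Ay,HAy\rangle\le\langle y,Hy\rangle-2c\|Hy\|^2$$

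for all tangent vectors $y$. By obstruction and Lemma 2.1, some $y_0=(u_iv_i^0\mathbf j)_i$ with $v^0\in W$ has $\langle y_0,Hy_0\rangle<0$.

Let $\mu$ be the smallest modulus of a negative eigenvalue of $H$. Then $\|Hy\|^2\ge-\mu\langle y,Hy\rangle$ for all $y$. Hence

$$-\langle A^ky_0,HA^ky_0\rangle\ge(1+2c\mu)^k\,|\langle y_0,Hy_0\rangle|.$$

A dual part $y$ contributes $yu^*+uy^*$ to $\hat{\mathbf x}\hat{\mathbf x}^*$. This vanishes only when $y=u\tilde s$ for a vector quaternion $\tilde s$. Such $y$ lie in the kernel of $H$, because $f$ is invariant under a common rotation. Thus $|\langle y,Hy\rangle|\le C\|yu^*+uy^*\|_F^2$.

So for two runs whose initial positions differ by $v^0$, the matrices separate at least at the rate $(1+2c\mu)^{k/2}$. Take $\gamma=(1+2c\mu)^{1/4}$. The initial positions with growth $O(\gamma^k)$ form an affine subspace, possibly empty, and it cannot be all of $W$. ∎

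**Remark.** The generalized power method of [17] normalizes the entries of $\hat{\mathbf C}\hat{\mathbf x}$, where $\hat{\mathbf C}$ has entries $\hat q_{ij}$ on the edges, ones on the diagonal and zeros elsewhere. It can be treated without (14). At a planar fixed point of the standard part, the numbers $d_i=1+\sum_{j\sim i}e^{\mathbf i\phi_{ij}}$ are positive, so $(\theta,1)$ is stationary. The linear part of the position update is $I-\operatorname{diag}(d_i)^{-1}S$. On obstructed data, it has an eigenvalue greater than one. Our sparse instances lie outside the hypotheses of [17].

## 7 Final Remarks

For sparse planar SLAM, the positions in the two-block method are controlled by the certificate of the rotation problem. On obstructed data, no nondecreasing penalty schedule repairs the method. A fast schedule retains the full dependence on the initial positions, and a slow one fails to converge from almost all of them. Such data first appear at worst-case noise of order $1/n$ on graphs of bounded degree, and at random noise of order $1/\sqrt{\log n}$ on the grid.

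These results concern positions computed by dual arithmetic. They do not apply to methods that solve a separate least squares problem for the positions, or to the $F^*$-norm variant of [5].

The following questions are left open.

1. On obstructed data, Lemma 2.1 shows that $f$ has no planar local minimizer. How far from planar is the output when the method starts from nonplanar poses?
2. The constant $C_0$ from our proof is very large. Is there a single critical constant in Theorem 5.5?
3. Does $x^{(k)}$ always converge when $\rho^{(k)}\to\infty$ and $\sum1/\rho^{(k)}=\infty$? How do the positions behave when the limiting certificate is semidefinite and singular on $W$?
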